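# The complexity of connectedness in linear fractional vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the efficient solution set $E$ and the weakly efficient solution set $E^w$ of the problem

$$\max\{f(x)=(f_1(x),\dots,f_m(x)) : x\in D\},$$

where the $f_i$ are linear fractional and $D$ is a possibly unbounded polyhedron. For rational data, we prove that deciding whether $E$ (or $E^w$) is connected is coNP-complete for $m=2$ and PSPACE-complete for every $m\ge3$. For $m=2$, counting the components is #P-complete. The hardness persists when all criteria have the same denominator. We then examine the role of the dimension $k$ of the recession cone of $D$. If $k\le1$, then $E$ has at most $m$ components, and this bound is sharp. With $k=2$ and five criteria, the number of components of $E$ is unbounded and #P-hard to compute. With $k=3$ and eight criteria, deciding whether $E$ is connected is PSPACE-complete.

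**Keywords** Linear fractional vector optimization · Efficient solution set · Number of components · Recession cone · PSPACE-completeness

**Mathematics Subject Classification** 90C29 · 90C32 · 90C60

## 1 Introduction

A *linear fractional vector optimization problem* (LFVO problem) has the form

$$(P)\qquad \max\{f(x)=(f_1(x),\dots,f_m(x)) : x\in D\},\qquad D=\{x\in R^n: Cx\ge d\}\neq\emptyset .$$

Here $f_i=A_i/B_i$, the functions $A_i,B_i$ are affine with gradients $a_i,b_i$, and $B_i>0$ on $D$. Vector inequalities are read componentwise. A point $x\in D$ is *efficient* if $x'\in D$ and $f(x')\ge f(x)$ imply $f(x')=f(x)$. It is *weakly efficient* if no $x'\in D$ has $f(x')>f(x)$. The sets of these points are denoted by $E$ and $E^w$.

We write $\chi(Z)$ for the number of components of a set or graph $Z$, and regard the empty set as connected. The letter $k$ stands for the dimension of the recession cone $\{w:Cw\ge0\}$. Norms are Euclidean. In complexity statements the data are rational and written in binary, and #P-hardness refers to polynomial-time Turing reductions. See Papadimitriou (1994) for the complexity classes and their standard complete problems.

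If $D$ is bounded, then $E^w$ is connected (Choo and Atkins 1983). The corresponding fact for $E$ is a special case of a theorem of Benoist (1998); see also Yen and Phuong (2000).

**Theorem 1.1** *If $D$ is bounded, then $E$ is nonempty and connected.*

For $\lambda\in R^m$ put

$$\omega_i(x,x')=B_i(x)A_i(x')-A_i(x)B_i(x'),\qquad \omega_\lambda=\sum_i\lambda_i\omega_i .$$

The function $\omega_i$ is affine in each argument and has the sign of $f_i(x')-f_i(x)$. Scalarization of linear vector problems therefore gives the following criterion (Malivert 1995).

**Theorem 1.2** *A point $x\in D$ belongs to $E$ (resp., $E^w$) if and only if there is $\lambda>0$ (resp., $\lambda\ge0$, $\lambda\ne0$) with $\omega_\lambda(x,x')\le0$ for all $x'\in D$.*

On unbounded domains both sets can be disconnected, and they can have $m$ components (Hoa et al. 2005). Our starting point is a result of Hoa et al. (2007).

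**Theorem 1.3** *A disconnected set $E^w$ has no bounded component. The same holds for $E$ if it is closed and has finitely many components.*

That paper ends with the conjecture that $\chi(E)$ and $\chi(E^w)$ never exceed $\min\{m,n\}$. Both numbers are now known to be finite (Huong et al. 2017), and Theorem 1.3 has been extended by Hieu et al. (2025). Hieu (2018) refuted the analogous conjecture for monotone affine vector variational inequalities by examples with linearly many components. He noted that these examples leave the LFVO question open. We know of no earlier result on the complexity of deciding whether $E$ or $E^w$ is connected.

We determine this complexity for every number of criteria (Theorem 3.1). The problem is coNP-complete for $m=2$ and PSPACE-complete for $m\ge3$. Three ratios with a common denominator thus already give the difficulty of general motion planning (Reif 1979), although each weighted sum of them can be maximized by linear programming. Unless NP = PSPACE, neither connectedness nor disconnectedness of their solution set has short certificates that can be checked in polynomial time. The construction also disproves the above conjecture.

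Theorem 1.3 suggests that the solution set might be simple when $D$ has few directions at infinity. We show that $\chi(E)\le m$ does hold if $k\le1$ (Theorem 4.1). No bound in terms of $m$ exists for $k=2$, and connectedness of $E$ is PSPACE-complete for $k=3$ (Theorem 4.2).

Several ingredients are borrowed. Lifting to a paraboloid is standard for power diagrams (Aurenhammer 1987), and the formulation of convex hulls of unions is due to Balas (1998). Gärtner et al. (2013) showed that a Klee–Minty cube can project onto a polygon with exponentially many vertices. Sugishita and Carvalho (2025) encode satisfiability in a one-parameter linear program to prove hardness of bilevel programming. Evaluating formulas by series and parallel connections is classical; see Allender et al. (2009) for reachability in grids.

Section 2 encodes exponentially large planar graphs by polytopes with short descriptions. Sections 3 and 4 contain the main results. Section 5 applies them to linear objectives on convex sets.

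## 2 Encoding mazes by polytopes

Polytopes are given by rational linear inequalities, and all constructions in this section take polynomial time.

A *lifted polytope over $R^j$* is a polytope $Q$ together with affine maps $p:Q\to R^j$ and $h:Q\to R$. For $\theta\in R^j$ put

$$\ell_\theta(z)=2\theta^Tp(z)-h(z),\qquad \pi_Q(\theta)=\max_{z\in Q}\ell_\theta(z)-\|\theta\|^2 .$$

With $\Delta=h-\|p\|^2$ we have

$$\pi_Q(\theta)=-\min_{z\in Q}\big(\|\theta-p(z)\|^2+\Delta(z)\big).\tag{2.1}$$

If $Q=\{z:Mz\le b\}$ is nonempty, let

$$\widehat Q=\{(y,\mu):My\le\mu b,\ \mu\ge0\}=\{(\mu z,\mu):z\in Q,\ \mu\ge0\}.$$

Affine functions on $Q$ extend to linear functions on $\widehat Q$. We use three operations.

1. Subtracting a constant from $h$ adds that constant to $\pi_Q$.
2. For $\kappa>0$, replacing $(p,h)$ by $(a+\kappa p,\ \|a\|^2+2\kappa a^Tp+\kappa^2h)$ gives a function $\pi'$ with $\pi'(a+\kappa\theta)=\kappa^2\pi_Q(\theta)$. Thus we can translate and rescale.
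3. The *join* $Q\vee Q'$ is the subset of $\widehat Q\times\widehat{Q'}$ on which $\mu+\mu'=1$, with the maps $p+p'$ and $h+h'$. It satisfies $\pi_{Q\vee Q'}=\max\{\pi_Q,\pi_{Q'}\}$. An empty polytope has $\pi=-\infty$ and is omitted from joins.

Let $V_N=\{0,\dots,2^N-1\}^2$, where $N\ge1$ is given in unary.

**Lemma 2.1**

(a) *One can construct a lifted polytope with $\pi_Q=-\operatorname{dist}(\cdot,V_N)^2$.*

(b) *From a Boolean circuit recognizing a set $X\subset V_N$, one can construct a lifted polytope $Q$ and a rational $\rho\in(0,1/8]$ such that $\pi_Q\ge-\operatorname{dist}(\cdot,X)^2$, with equality wherever $\pi_Q\ge-\rho^2$.*

*Proof* (a) Put $r_0=0$ and consider the polytope in the variables $r_1,\dots,r_N$ defined by

$$s_j:=r_j-r_{j-1}\ge0,\qquad s_j':=2^j-1-r_j-r_{j-1}\ge0\qquad(j=1,\dots,N).$$

By induction $0\le r_j\le2^j-1$, so $s_j+s'_j\ge1$. Hence exactly one of $s_j,s'_j$ vanishes at a vertex. The vertices correspond to the words $\gamma\in\{0,1\}^N$, with $r_j=r_{j-1}$ if $\gamma_j=0$ and $r_j=2^j-1-r_{j-1}$ if $\gamma_j=1$. By induction, $\gamma\mapsto r_N$ is a bijection onto $\{0,\dots,2^N-1\}$.

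Set $p=r_N$ and $h=\sum_j(2^j-1)s_j$. Summing the identities $s_js'_j=(2^j-1)s_j-r_j^2+r_{j-1}^2$ gives $h-p^2=\sum_js_js_j'$.

Take the product of two copies, with $p=(p_1,p_2)$ and $h=h_1+h_2$, and number the pairs of slacks from $1$ to $2N$. Then $\Delta=\sum_js_js'_j\ge0$. The vertices have $\Delta=0$, and $p$ maps them onto $V_N$. Since $\ell_\theta$ attains its maximum at a vertex, (a) follows.

(b) Build a circuit of $g$ NAND gates which accepts $\gamma\in\{0,1\}^{2N}$ exactly when the corresponding point of $V_N$ lies in $X$. Add to the polytope in (a) one variable in $[0,1]$ for each input and each gate. For the inputs require $1-s'_j\le\xi_j\le s_j$. For a gate with inputs $\xi,\xi'$ and output $\xi''$ require

$$\xi''\ge1-\xi,\qquad \xi''\ge1-\xi',\qquad \xi''\le2-\xi-\xi'.$$

Require the final output to equal $1$. Every accepted vertex extends to a point of this polytope $Q$, so $\pi_Q\ge-\operatorname{dist}(\cdot,X)^2$.

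Let $\rho=2^{-g-3}$ and suppose $\pi_Q(\theta)\ge-\rho^2$. At a minimizer in (2.1), put $a=\|\theta-p\|$, so that $a^2+\Delta\le\rho^2$. Define $\gamma_j=0$ if $s_j\le s_j'$, and $\gamma_j=1$ otherwise. Let $\nu\in V_N$ correspond to $\gamma$. Since $\max\{s_j,s_j'\}\ge1/2$,

$$|\xi_j-\gamma_j|\le\delta_j:=\min\{s_j,s'_j\}\le2s_js_j'.$$

By the gate inequalities, a gate variable differs from its Boolean value on $\gamma$ by at most the sum of the errors of its two inputs. The error of the final output is thus at most $2^{g+1}\Delta<1$. Hence $\nu\in X$.

The recursion defining the vertex $\gamma$ holds at our point up to the error $\delta_j$ in step $j$. Therefore $\|p-\nu\|\le\sum_j\delta_j\le2\Delta$. As $a+\Delta\le1/4$, we obtain

$$\|\theta-\nu\|^2\le a^2+4\Delta(a+\Delta)\le a^2+\Delta=-\pi_Q(\theta).\qquad\square$$

The grid graph on $V_N$ joins points at distance $1$. A *maze* is a spanning subgraph $G$ of this graph, given by a circuit recognizing its edges. Let $G_0$ be the subgraph of $G$ induced on the bottom row.

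For $v\in V_N$, let $S_v$ be the closed axis-parallel unit square centered at $v$, and put $S=\bigcup_vS_v$. The set $Y=V_{N+1}-(\frac12,\frac12)$ contains all corners of these squares. Let $X$ be the set of midpoints of the grid edges absent from $G$. It is a union of two translates of subsets of $V_N$ recognized by circuits.

Lemma 2.1 and the three operations give a rational $\rho\in(0,1/8]$, a lifted polytope $Q^+$, and, for each given rational $\sigma$, a nonempty lifted polytope $Q_\sigma$, such that $\pi_{Q^+}=\frac14-\operatorname{dist}(\cdot,V_N)^2$ and

$$\pi_{Q_\sigma}\ge\max\{\sigma^2-\operatorname{dist}(\cdot,Y)^2,\ \rho^2-\operatorname{dist}(\cdot,X)^2\},\quad\text{with equality wherever }\pi_{Q_\sigma}\ge0.\tag{2.2}$$

Put $Q^-=Q_{1/2}$, $Q^*=Q_{1/2-\rho}$, and

$$\Theta_1=\{\theta\in R^2:\pi_{Q^+}(\theta)\ge\pi_{Q^-}(\theta)\},\qquad\Theta_2=\{\theta\in S:\pi_{Q^*}(\theta)<0\}.$$

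**Lemma 2.2** *For $i=1,2$ we have $\Theta_i\subset S$. The sets $\Theta_i\cap S_v$ are nonempty and connected. Two of them meet if and only if their centers are adjacent in $G$. Moreover,*

$$\chi(\Theta_i)=\chi(G),\qquad \chi\big(\Theta_i\cap(R\times\{0\})\big)=\chi(G_0).$$

*The set $\Theta_2$ contains the midpoint of every side of a square $S_v$ lying in the boundary of $S$.*

*Proof* Let $v\in V_N$ be nearest to $\theta$, and write $x=\theta-v$. The inequalities $\pi_{Q^+}(\theta)\ge\frac14-\|\theta-c\|^2$ for the four corners $c$ of $S_v$ say that $|x_1|+|x_2|\le\frac12$. Thus $\Theta_1\subset S$.

On this diamond $\pi_{Q^+}\ge0$, so we may replace $\pi_{Q^-}$ by the right-hand side of (2.2) in the definition of $\Theta_1$. A point $v+e/2\in X$, where $e$ is a signed coordinate vector, imposes $e^Tx\le\frac12-\rho^2$. The remaining points of $X$ and $Y$ impose nothing. Hence $\Theta_1\cap S_v$ is the diamond with its tips at the absent edges cut off. Two such sets meet exactly at a common uncut tip.

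By (2.2), $\Theta_2\cap S_v$ is obtained from $S_v$ by removing the closed discs of radius $\frac12-\rho$ about its corners and of radius $\rho$ about the points of $X\cap S_v$. The corners are always removed. A side is removed entirely if its midpoint is in $X$, and otherwise its midpoint remains.

To connect a remaining point to $v$, assume by symmetry that $0\le x_2\le x_1\le\frac12$. Only the discs about $(\frac12,\frac12)$ and $(\frac12,0)$ can meet this triangle. Decrease $x_1$ to $x_2$, which increases the distance to both centers. Then follow the diagonal to $0$. This moves away from the first center and stays at distance at least $\sqrt2/4>\rho$ from the second.

In both cases the finitely many pieces are relatively closed, so $\chi(\Theta_i)=\chi(G)$. The pieces in the bottom row meet $R\times\{0\}$ in intervals with the same intersection pattern. This gives the second equality. □

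**Lemma 2.3**

(a) *From a Boolean formula with $s$ satisfying assignments one can construct a maze with $\chi(G_0)=s+1$.*

(b) *From a closed quantified Boolean formula $\Phi$ in prenex form one can construct a maze containing all edges of its last column, with $\chi(G)=1$ if $\Phi$ is true and $\chi(G)=2$ otherwise.*

*Proof* (a) If there are $q$ variables, take $N=q+1$. Delete the edge from $(j,0)$ to $(j+1,0)$ exactly when $j<2^q$ and the binary digits of $j$ satisfy the formula.

(b) Call a spanning subgraph of the grid on $V_j$ a *switch* if it contains all edges of the first and last columns, and every vertex is joined by a path to one of these columns. A switch has one or two components. We call it *on* if it has one. On $V_1$ we obtain switches in both states by including or omitting the horizontal edges.

Given switches $G_1,\dots,G_4$ on $V_j$, put $G_1$ above $G_2$ in the left half of $V_{j+1}$, and $G_3$ above $G_4$ in the right half. Join the upper and lower blocks in the columns $0$, $2^j-1$, $2^j$ and $2^{j+1}-1$. Join the two middle columns by the edge in the bottom row.

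The middle columns are connected to the first column exactly when $G_1$ or $G_2$ is on. They are connected to the last column exactly when $G_3$ or $G_4$ is on. So, provided that $G_1$ or $G_3$ is on, the result is a switch with state $(G_1\vee G_2)\wedge(G_3\vee G_4)$.

We now assign a switch on $V_{q+1}$ to each closed formula with $q$ quantifiers. For $q=0$ use its truth value. For $q>0$ let $\Phi_0,\Phi_1$ result from substituting $0,1$ for the outermost variable. Combine the switches of

$$(\Phi_0,\Phi_1,\neg\Phi_0,\Phi_0)\ \text{ for }\exists,\qquad(\Phi_0,\Phi_0,\neg\Phi_0,\Phi_1)\ \text{ for }\forall,$$

with negations moved past the quantifiers. The proviso always holds, and the new switch is on exactly when $\Phi$ is true.

A query about an edge is either answered at the top level or passed to just one of the four blocks. It therefore takes polynomial time, and a circuit for the edges can be constructed in polynomial time. □

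## 3 Connectedness and the number of criteria

We use the elementary fact that a continuous surjection between compact sets with connected fibers induces a bijection of components.

**Proposition 3.1** *From a maze $G$ one can construct in polynomial time LFVO problems with a common denominator and $E=E^w$: one with $m=3$ and $\chi(E)=\chi(G)$, and one with $m=2$ and $\chi(E)=\chi(G_0)$.*

*Proof* For $m=3$, let $T$ be a rational triangle containing $S$ in its interior. For $m=2$, let $T=[-1,2^N]\times\{0\}$. Denote the vertices of $T$ by $\theta^1,\dots,\theta^m$. On $D=Q^+\times\widehat{Q^-}$ define

$$f_\theta(z,\mu z',\mu)=\frac{\ell_\theta(z)+\mu\,\ell_\theta(z')}{1+\mu},\qquad f_i=f_{\theta^i}.\tag{3.1}$$

These functions are linear fractional on $D$, and $f_\theta$ is affine in $\theta$. Since the denominator is common, Theorem 1.2 says that $E^w$ consists of the maximizers of the functions $f_\theta$ with $\theta\in T$. For $E$ one takes $\theta$ in the relative interior of $T$.

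The value (3.1) is a weighted mean in which $\ell_\theta(z)$ has positive weight. Hence $f_\theta$ attains its supremum exactly when $\max_{Q^+}\ell_\theta\ge\max_{Q^-}\ell_\theta$, that is, when $\theta\in\Theta_1$. The set $\Theta_1$ misses the relative boundary of $T$, so $E=E^w$.

If $(z,\mu z',\mu)$ maximizes $f_\theta$, so does $(z,s\mu z',s\mu)$ for $0\le s\le1$. Thus $E$ deformation retracts onto $E\cap\{\mu=0\}$. The compact set

$$W=\Big\{(\theta,z)\in T\times Q^+:\ \ell_\theta(z)\ge\max_{Q^+}\ell_\theta,\ \ \ell_\theta(z)\ge\max_{Q^-}\ell_\theta\Big\}$$

projects onto both $\Theta_1\cap T$ and $E\cap\{\mu=0\}$. Both projections have convex fibers, because $\ell_\theta(z)$ is affine in each argument. Hence $\chi(E)=\chi(\Theta_1\cap T)$, and Lemma 2.2 applies. □

We turn to the upper bounds. A rational number or vector is called *small* if its binary length is bounded by a fixed polynomial in the length of the input. The polynomial may be enlarged finitely many times. A polyhedron is *small* if it is defined by any number of inequalities, each having small coefficients. A nonempty small polyhedron is generated by small points and small recession directions, and its vertices are small (Schrijver 1986, Sect. 10.2).

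The next lemma is a quantitative counterpart of the result of Choo and Atkins (1982) that a bicriteria efficient set meets each pseudo-face of $D$ in a convex set.

**Lemma 3.1** *If $m=2$, then $E$ is a finite union of small polyhedra.*

*Proof* There are finitely many small polyhedra in $R^n$, so it suffices to place each $x\in E$ in a small polyhedron contained in $E$. Take $\lambda>0$ as in Theorem 1.2, with $\lambda_1+\lambda_2=1$. Let $F$ be the face of $D$ containing $x$ in its relative interior. The affine function $\omega_\lambda(x,\cdot)$ is nonpositive on $D$ and vanishes at $x$. So it vanishes on $F$.

Let $L\subset R^4$ be the linear span of $(A_1,B_1,A_2,B_2)(F)$. It has a small basis. With $y=f(x)$ and $\eta_i=\lambda_iB_i(x)>0$, the vector $(\eta_1,-\eta_1y_1,\eta_2,-\eta_2y_2)$ is orthogonal to $L$. Thus $\dim L\le3$.

If $\dim L=3$, then $L$ determines this vector up to a scalar, so $y$ is small. If $f$ is constant on $F$, then $y$ is small as well. In both cases $D\cap f^{-1}(y)$ is the required polyhedron.

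Otherwise $\dim L=2$, and $F$ contains small points $x',x''$ with $f(x')\ne f(x'')$. The function $\omega_\lambda$ comes from an alternating form on $R^4$. Its restriction to $L$ has the nonzero image of $x$ in its kernel. Since $\dim L=2$, the restriction is zero. Therefore

$$\lambda_1\omega_1(x',x'')+\lambda_2\omega_2(x',x'')=0 .$$

The two coefficients are not both zero, so $\lambda$ is small. Now $x$ lies in

$$\{z\in D:\omega_\lambda(z,z')\le0\text{ for all }z'\in D\}\subset E .$$

This is a small polyhedron, since each small generator of $D$ contributes one small inequality in $z$. □

**Proposition 3.2** *For $m=2$, the functions $\chi(E)$ and $\chi(E^w)$ belong to #P.*

*Proof* Choose a small $R_0$, depending only on the input length, such that $\Pi=[-R_0,R_0]^n$ meets each polyhedron of Lemma 3.1 and each nonempty intersection of two of them. Intersecting with $\Pi$ preserves their intersection graph, so $\chi(E)=\chi(E\cap\Pi)$.

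Two efficient points with equal $f_1$ have equal $f_2$. Thus the nonempty fibers of $f_1$ on $E\cap\Pi$ are convex sets of the form $D\cap\Pi\cap f^{-1}(y)$. It follows that $\chi(E)=\chi(J)$, where $J=f_1(E\cap\Pi)$. The set $J$ is a finite union of compact intervals with small endpoints.

Membership of a rational $t$ in $J$ can be tested in polynomial time. Maximize $f_2$ on $D\cap\Pi\cap\{f_1=t\}$, if this set is nonempty, by the transformation of Charnes and Cooper (1962). Then test by linear programming whether the maximizer is efficient.

Fix a polynomial bound $b$ on the lengths of the endpoints. Take $\delta>0$ of polynomial length, smaller than the distance between any two distinct rationals of length at most $b$. Then $\chi(J)$ is the number of reduced fractions $t$ of length at most $b$ with $t\in J$ and $t-\delta\notin J$. So $\chi(E)\in$ #P.

By Theorem 1.2, $E^w=E\cup M_1\cup M_2$, where $M_i$ is the polyhedron of maximizers of $f_i$. Each $M_i\cap E$ is convex, and $M_1\cap M_2\subset E$. All these sets are closed, so

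$$\chi(E^w)=\chi(E)+\#\{i:M_i\neq\emptyset,\ M_i\cap E=\emptyset\}.$$

The set $M_i$ meets $E$ exactly when the other criterion attains its maximum on $M_i$. Hence the last term is computable in polynomial time. □

**Proposition 3.3** *The numbers $\chi(E)$ and $\chi(E^w)$ can be computed in polynomial space, even if $m$ is part of the input.*

*Proof* By Theorem 1.2 and linear programming duality, $x\in D$ is efficient exactly when the system

$$\lambda\ge(1,\dots,1),\quad\eta\ge0,\quad\sum_i\lambda_i\big(B_i(x)a_i-A_i(x)b_i\big)+C^T\eta=0,\quad\eta^T(Cx-d)=0$$

is solvable. For $E^w$, replace the first condition by $\lambda\ge0$, $\sum_i\lambda_i=1$. Either system can be written as $H(x)y=c(x)$, $y\ge0$, with entries affine in $x$.

Such a system is solvable exactly when it has a basic feasible solution. By Cramer's rule, this is a Boolean combination of sign conditions on the minors of $(H(x),c(x))$. We obtain a quantifier-free description of the solution set in $R^n$ by exponentially many polynomials of polynomial degree. Each bit of this description is computable in polynomial space.

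Heintz et al. (1994) proved the following. If a semialgebraic subset of $R^n$ is defined by a Boolean combination of polynomial inequalities whose degrees sum to $\Sigma$, then its components can be found by a uniform algorithm in sequential time $\Sigma^{n^{O(1)}}$ and parallel time $(n\log\Sigma)^{O(1)}$.

In our case the parallel time is polynomial. Numbers computed in polynomial arithmetic depth have at most exponentially many bits, so the Boolean depth is polynomial too. Such a computation can be simulated in polynomial space (Borodin 1977). □

**Theorem 3.1** *The following assertions hold for $E$ and for $E^w$.*

(1) *For $m=2$, deciding connectedness is coNP-complete, and counting the components is #P-complete.*

(2) *For every fixed $m\ge3$, and also when $m$ is part of the input, deciding connectedness is PSPACE-complete.*

*The hardness assertions remain true for problems with a common denominator and $E=E^w$. In* (2) *one may also require $\chi(E)\in\{1,2\}$.*

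*Proof* (1) Lemma 2.3(a) and Proposition 3.1 turn a formula with $s$ satisfying assignments into a problem with $s+1$ components. This proves both hardness assertions. Proposition 3.2 gives membership in #P. Two distinct witnesses for that counting problem certify $\chi\ge2$, so connectedness is in coNP.

(2) Lemma 2.3(b) and Proposition 3.1 reduce the truth of quantified Boolean formulas to connectedness with $m=3$. Repeating a criterion changes neither solution set, which covers $m>3$. Membership follows from Proposition 3.3. □

A tautology in $q$ variables gives a bicriteria problem of size polynomial in $q$ with $2^q+1$ components. Linear fractional functions are strictly quasiconcave in the sense of Hoa et al. (2007), so all six estimates conjectured there fail.

## 4 Connectedness and the recession cone

As in Hoa et al. (2007), we apply Theorem 1.1 to compact parts of $D$. We choose these parts by lower bounds on the criteria. A *section* is a set $\{x\in D:f(x)\ge y\}$ with $y\in R^m$.

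**Lemma 4.1**

(a) *If all sections are bounded, then $E$ is connected.*

(b) *Suppose $D\cap\{f_i\ge c'\}$ is bounded for every $c'>c$. Then $E\cap\{f_i>c\}$ is connected. Moreover, for each $x\in D$ with $f_i(x)>c$ there is $x'\in E$ with $f(x')\ge f(x)$.*

*Proof* If $D'\subset D$ is defined by lower bounds on some criteria, then the efficient set of $f$ on $D'$ is $E\cap D'$. By Theorem 1.1, the sets in question are therefore increasing unions of connected sets. For the last assertion, take an efficient point of the bounded section with $y=f(x)$. □

**Theorem 4.1** *If $k\le1$, then $\chi(E)\le m$. The data may be arbitrary real numbers.*

*Proof* The case $k=0$ is Theorem 1.1. Suppose the recession cone is a line $Rw$. Then $b_i^Tw=0$ for all $i$. If the numbers $a_i^Tw$ take both signs, all sections are bounded. If they do not take both signs and are not all zero, then $E=\emptyset$. If they all vanish, then $E$ is the sum of $Rw$ and the efficient set on the polytope $D\cap w^\perp$. In each case $E$ is connected.

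Now let $D=Q+R_+w$, where $Q$ is a polytope and $w\neq0$. We have $b_i^Tw\ge0$ for all $i$. Put $I=\{i:b_i^Tw>0\}$. For $i\in I$, rescale $A_i,B_i$ so that $b_i^Tw=1$, and set $c_i=a_i^Tw$ and $\xi_i=A_i-c_iB_i$. Then

$$f_i(x+sw)=c_i+\frac{\xi_i(x)}{B_i(x)+s}\quad(i\in I),\qquad f_i(x+sw)=f_i(x)+\frac{s\,a_i^Tw}{B_i(x)}\quad(i\notin I).\tag{4.1}$$

If $a_i^Tw<0$ for some $i\notin I$, all sections are bounded. So assume $a_i^Tw\ge0$ for $i\notin I$.

The sets $E_i=E\cap\{f_i>c_i\}$, $i\in I$, are connected by Lemma 4.1(b). If they cover $E$, we are done. At any other efficient point, a move along $w$ decreases no criterion and hence changes none. Such a point lies in

$$D_0=\{x\in D:f_i(x)\ge c_i\text{ for all }i\in I\},$$

and its existence forces $a_i^Tw=0$ for $i\notin I$.

Write $D_0=Q_0+R_+w$ with a polytope $Q_0$. By (4.1), on $D_0$ a move along $w$ increases no criterion. Therefore $E\cap Q_0$ is the efficient set of $f$ on $Q_0$. Also, every efficient point $q+sw$ with $q\in Q_0$ and $s\ge0$ is joined to $q$ by a segment on which $f$ is constant. Hence $E_0=E\cap D_0$ is connected, and $\chi(E)\le|I|+1$.

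It remains to exclude the case where $|I|=m$ and $E_0,\dots,E_m$ are $m+1$ distinct components. In that case the last assertion of Lemma 4.1(b) has two consequences. First, no point of $D$ has two positive values $\xi_i$. Second, $f=c$ on $D_0$, so that $D_0=E_0$.

Fix $z\in D_0$, an index $i$ minimizing $B_i(z)$, and $x\in E_i$. For $0<\varepsilon<1$ choose $x_\varepsilon\in E_i$ with $f(x_\varepsilon)\ge f((1-\varepsilon)z+\varepsilon x)$. Write $x_\varepsilon=q+sw$ with $q\in Q$ and $s\ge0$, and put

$$\tau=\frac{s}{B_i(z)},\qquad x'_\varepsilon=\frac{q+\tau z}{1+\tau}.$$

Then

$$f_j(x'_\varepsilon)=c_j+\frac{\xi_j(q)}{B_j(q)+\tau B_j(z)}.$$

For $j=i$ this equals $f_i(x_\varepsilon)$. For $j\ne i$ it is at least $f_j(x_\varepsilon)$, because $\xi_j(q)\le0$ and $\tau B_j(z)\ge s$. Thus $x'_\varepsilon\in E_i$. These points are bounded, and any cluster point as $\varepsilon\to0$ satisfies $f\ge c$. So the closure of $E_i$ meets $D_0=E_0$, a contradiction. □

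*Example 4.1* Let $m\ge2$, $D=\{(x,u):x\in R^m_+,\ \sum_ix_i=1,\ u\ge1\}$ and $f_i=(3x_i-2)/u$. Here $k=1$, $c=0$ and $D_0=\emptyset$. The sets $E_i=E\cap\{x_i>2/3\}$ are nonempty, disjoint and relatively open, and they cover $E$. Hence the bound in Theorem 4.1 is attained.

With more directions at infinity, a whole family of limiting criterion values is available. In the next construction each of these values is also taken at feasible points, and a lifted polytope decides which of those points are efficient.

**Proposition 4.1** *Let $k\in\{2,3\}$, let $Q$ be a nonempty lifted polytope over $R^{k-1}$, and put $\Theta=\{t\in[0,1]^{k-1}:\pi_Q(t)<0\}$. One can construct in polynomial time an LFVO problem with $3k-1$ criteria and a recession cone of dimension $k$ such that $\chi(E)-1$ is the number of components of $\Theta$ missing $\{t_1=1\}$.*

*Proof* By linear programming, find a rational $M$ with $M\ge|h|$ and $M\ge4|p_j|+4$ on $Q$ for all $j$. Let $Z$ be the nonempty polytope of triples $(z,q,\eta)$ with

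$$z\in Q,\qquad q\in[0,2]^{k-1},\qquad\eta\in[-M,M]^{k-1},\qquad\sum_j\eta_j\ge h(z).$$

Denote the $2k-2$ functions

$$\frac{q_j-t_j}{M},\qquad\frac{(2p_j(z)-q_j)t_j-\eta_j}{M}\qquad(j=1,\dots,k-1)$$

by $\psi_l=\alpha_l+\beta_lt_{j(l)}$. The functions $\alpha_l,\beta_l$ are affine on $Z$, and $|\beta_l|\le1/2$. For $t\in[0,2]^{k-1}$,

$$\pi_Q(t)\ge0\iff\text{some point of $Z$ satisfies $\psi_l(\cdot,t)\ge0$ for all $l$}.\tag{4.2}$$

Indeed, the inequalities on the right give $h\le\sum_j(2p_j-q_j)t_j\le2t^Tp-\|t\|^2$. For the other direction take a maximizer $z$ of $\ell_t$, with $q=t$ and $\eta_j=(2p_j-t_j)t_j$.

Extend $\alpha_l,\beta_l$ linearly to $\widehat Z$, and let $\mu$ be the last coordinate of $\zeta\in\widehat Z$. Define $D$ as the set of $(\zeta,u,v)\in\widehat Z\times R\times R^{k-1}$ with

$$\mu\le1,\qquad u\ge1,\qquad v\ge0,\qquad v_1\le u+1-\mu,\qquad v_j\le u\quad(j>1).$$

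Its recession cone is $\{\zeta=0,\ 0\le v_j\le u\text{ for all }j\}$, of dimension $k$. Write $t=v/u\in[0,2]^{k-1}$. The $3k-1$ criteria are

$$\mu,\qquad\frac\mu u,\qquad\frac{v_j}{u}\quad(1\le j\le k-1),\qquad\frac{\alpha_l(\zeta)-v_{j(l)}}{u+\beta_l(\zeta)}\quad(1\le l\le2k-2).$$

All denominators are positive on $D$. We establish three properties.

(i) *A feasible point $x=(0,u,ut)$ is efficient if $\pi_Q(t)<0$. If $t_1\le1$, the converse holds.*

The criteria at $x$ are $0,0,t_j,-t_{j(l)}$. If $x'=(\zeta',u',v')\in D$ and $f(x')\ge f(x)$, then clearing denominators gives

$$\psi_l(\zeta',t)\ge v'_{j(l)}-u't_{j(l)}\ge0\quad\text{for all }l.$$

If $\pi_Q(t)<0$, then (4.2) rules out $\mu'>0$. So $\zeta'=0$, whence $v'=u't$ and $f(x')=f(x)$. If instead $\pi_Q(t)\ge0$ and $t_1\le1$, take $\zeta'$ with $\mu'=1$ from (4.2). The point $(\zeta',u,ut)$ is feasible and dominates $x$.

(ii) *An efficient point with $t_1\le1$ has $\mu\in\{0,1\}$.*

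If $0<\mu<1$, divide the point by $\mu$. It remains feasible, the first criterion increases, and the others are unchanged.

(iii) *The set $E_*=E\cap(\{\mu>0\}\cup\{t_1>1\})$ is nonempty and connected.*

On $D$, each of the inequalities $\mu/u\ge\varepsilon$ and $v_1/u\ge1+\varepsilon$ implies $u\le1/\varepsilon$. By Lemma 4.1(b), the sets $E\cap\{\mu>0\}$ and $E\cap\{t_1>1\}$ are connected. The same lemma, applied to a feasible point with $\mu=\frac12$, $u=1$ and $v_1=\frac32$, shows that they intersect.

By (i), the set $E\setminus E_*=E\cap\{\mu=0,\ t_1\le1\}$ is homeomorphic to $[1,\infty)\times\Theta$. It is closed in $E$. Its points with $t_1=1$ lie in the closure of $E_*$, by (i) and the continuity of $\pi_Q$. Its points with $t_1<1$ do not, by (ii).

The components of $\Theta$ are open and closed in $\Theta$. Thus each one missing $\{t_1=1\}$ gives a component of $E$, while all the others are attached to $E_*$. □

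**Theorem 4.2**

(1) *For problems with $k=2$ and $m=5$, the number $\chi(E)$ is unbounded and #P-hard to compute, and deciding whether $E$ is connected is coNP-hard.*

(2) *For problems with $k=3$ and $m=8$, deciding whether $E$ is connected is PSPACE-complete.*

*Proof* (1) Take the maze of Lemma 2.3(a). The triple $(Q^*,p_1,h)$ is a lifted polytope over $R$ whose function is $\theta_1\mapsto\pi_{Q^*}(\theta_1,0)$. Rescale $[-\frac12,2^N-\frac12]$ to $[0,1]$ and apply Proposition 4.1. By Lemma 2.2, $\Theta$ has $\chi(G_0)$ components, and exactly one of them contains $1$. Hence $\chi(E)=s+1$, where $s$ is the number of satisfying assignments.

(2) Take the maze of Lemma 2.3(b), rescale $S$ to $[0,1]^2$, and apply Proposition 4.1 to $Q^*$. By Lemma 2.2, $\Theta$ has $\chi(G)$ components. Exactly one meets $\{t_1=1\}$, since the last column of $G$ is connected. Hence $\chi(E)=\chi(G)$. Membership in PSPACE follows from Proposition 3.3. □

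## 5 An application

Hieu (2026) proved that the weakly efficient set of a minimization problem with convex polynomial objectives and constraints is connected. He asked whether this remains true for general convex data. Proposition 3.1 shows that one hyperbolic constraint is enough to produce disconnected sets, and to make their recognition hard.

**Proposition 5.1** *Consider linear criteria on a closed convex set*

$$D'=\{(\zeta,s):\zeta\in Q,\ s\ge0,\ s\,\mu(\zeta)\ge1\},$$

*where $Q$ is a rational polytope and $\mu$ is a rational linear function, nonnegative on $Q$. For both solution sets, counting the components is #P-hard with two criteria, and deciding connectedness is PSPACE-hard with three.*

*Proof* Take $Q=Q^+\vee Q^-$, let $\mu$ be the weight of $Q^+$, and use the criteria $\ell_{\theta^i}(\zeta)$ with $\theta^i$ as in Proposition 3.1. The map $(\zeta,s)\mapsto(\zeta/\mu,\ s-1/\mu)$ is a homeomorphism of $D'$ onto $(Q^+\times\widehat{Q^-})\times[0,\infty)$. It carries these criteria to the functions (3.1), which do not involve the last factor. Both solution sets are therefore homeomorphic to $E\times[0,\infty)$, where $E$ is the set in Proposition 3.1. Now apply Lemma 2.3. □

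The recession cone of $D'$ is a ray. So Theorem 4.1 does not extend from polyhedra to closed convex domains.

Some questions remain. We have not determined the exact complexity of connectedness for $k=1$ and $k=2$. We also do not know the least numbers of criteria for which the two assertions of Theorem 4.2 hold.
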